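# The Price of Not Knowing Link Rates in Age-Based Wireless Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priority policy controls age of information (AoI) by activating the feasible set of links with the largest total priority, where each link's priority is a positive, increasing, unbounded function of its age. We ask which function is best when the optimal link rates are unknown, or known only roughly. We consider general interference constraints and observed ON/OFF channels that are i.i.d. over time. We prove that the quadratic priority $a^2+a$, previously known to be within a factor 4 of optimal, has worst-case ratio exactly 3 for both peak and average age. No priority policy does better if links with equal weights and channel statistics use the same function. When each optimal rate is estimated to within a factor $R>1$, and the function may also depend on the estimate, the best ratio is an explicit number $\rho(R)$ that increases from 2 to 3. We give a new priority function that attains it. The usual linear priority has ratio at least $R+1$ in this setting.

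## I. Introduction

Monitoring and control applications need fresh information from their sources. Age of information (AoI) measures how old the newest update at a destination is. In a wireless network, interference and fading limit which links can deliver updates in a slot, so AoI depends on the scheduling policy.

Talak, Karaman, and Modiano [1] studied this problem under general interference constraints, with perfect channel state information. Their age-based policy gives each link a priority that is quadratic in its age, and needs no channel statistics. They proved that it is within a factor 4 of the optimal peak and average age. The same factor was obtained for single-hop networks with throughput constraints in [2], and for unknown channel states in [3], whose authors expected that it could be improved.

A factor 2 for average age is available to a scheduler that first computes the optimal link rates. It can then use a stationary randomized policy [1], [4], or priorities that are linear in age with slopes set from those rates [5], [6]. Randomized and greedy policies with factor 2 appeared earlier in periodic scheduling [7]. Computing the rates, however, requires the channel statistics and an optimization over the whole rate region.

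This leads to the question of this paper. *How much is knowledge of the rates worth to an age-based policy, and which function of age should it use when that knowledge is rough or absent?*

We answer it in the model of [1], for positive, increasing, unbounded priority functions. The lower bounds concern policies that use the same function on links with the same data.

- With no rate information, the best worst-case ratio is exactly 3, and the quadratic policy of [1] attains it.
- With rates known to within a factor $R>1$, the best ratio is an explicit $\rho(R)\in(2,3)$, attained by a new policy. The linear policy has a strictly larger ratio, at least $R+1$.
- If one function is used on all links, its average age ratio over unit-weight networks is finite if and only if it grows quadratically.

The first two statements hold for both peak and average age. To the best of our knowledge, 4 was the best ratio previously proved for the quadratic policy under general interference, and the dependence on rate information has not been studied.

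Our upper bounds come from a per-link inequality, and our worst-case networks come from its dual. This plan is borrowed from price of anarchy analysis, in particular smoothness arguments [8] and the design of utilities and tolls by linear programming [9], [10]. Here the inequality concerns inter-delivery times, and we must also show that the dynamics reach the bad behavior from every initial state.

## II. System Model

We use the model of [1]. A network has a finite set of links $E$, with weights $w_e>0$ and $W=\sum_e w_e$. The collection $\mathcal A$ of feasible activation sets contains all singletons and is closed under taking subsets.

The channel state $\mathbf S(t)\in\{0,1\}^E$ is i.i.d. across slots, with $\gamma_e=\mathbb P[S_e(t)=1]>0$. The scheduler sees $\mathbf S(t)$ and the past, and activates a set $m_t\in\mathcal A$. Let $D_e(t)=1$ if $e\in m_t$ and $S_e(t)=1$, and $D_e(t)=0$ otherwise. Ages start from arbitrary positive integers and evolve as
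$$A_e(t+1)=1+(1-D_e(t))A_e(t).$$

The average and peak age of a policy $\pi$ are
$$\overline A^{\rm ave}(\pi)=\limsup_{t\to\infty}\frac1t\sum_{e}w_e\,\mathbb E\Big[\sum_{\tau<t}A_e(\tau)\Big],$$
$$\overline A^{\rm p}(\pi)=\limsup_{t\to\infty}\sum_e w_e\frac{\mathbb E\big[\sum_{\tau<t}D_e(\tau)A_e(\tau)\big]}{\mathbb E\big[\sum_{\tau<t}D_e(\tau)\big]}.$$
In [1] the limit superior is taken link by link. The two conventions agree whenever the per-link limits exist.

We write $\overline A^{\rm ave*}$ for the infimum of average age over all policies. As in [1], $\overline A^{\rm p*}$ is the infimum of peak age over policies with bounded mean ages.

### A. Optimal Rates

An $\mathcal S$-only policy draws $m_t$ from a distribution that depends only on $\mathbf S(t)$. Let $\Lambda$ be the convex set of delivery rate vectors of such policies. Under any policy, $\mathbb E[\mathbf D(t)]\in\Lambda$ for every $t$, because $\mathbf S(t)$ is independent of the past. Theorem 1 of [1] states that
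$$\overline A^{\rm p*}=\min_{\boldsymbol\alpha\in\Lambda}\sum_e\frac{w_e}{\alpha_e}.\tag{1}$$

The minimizer $\boldsymbol\alpha^*$ is unique by strict convexity. We call $M_e^*=1/\alpha_e^*\ge1$ the *optimal period* of link $e$. Thus $\overline A^{\rm p*}=\sum_e w_eM_e^*$.

### B. Priority Policies

A *priority function* is a strictly increasing, unbounded function $f:\{1,2,\dots\}\to(0,\infty)$. We write $F(T)=\sum_{a=1}^Tf(a)$.

> **Priority policy.** Each link $e$ has a priority function $f_e$. In slot $t$, activate
> $$m_t\in\arg\max_{m\in\mathcal A}\sum_{e\in m}w_eS_e(t)f_e(A_e(t)),$$
> with ties broken by any rule.

Multiplying all the $f_e$ by one positive constant does not change the policy.

## III. Problem Formulation

### A. Rate Information

For $R\ge1$, we call positive numbers $b_e$ *$R$-accurate estimates* if
$$b_e\le M_e^*\le Rb_e\qquad\text{for all }e\in E.$$

A priority policy is *anonymous* if links with the same $(w_e,\gamma_e,b_e)$ have the same priority function. When no estimates are given, we require this of links with the same $(w_e,\gamma_e)$. Some such restriction is needed, since otherwise the exact rates could be written into the functions $f_e$.

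We seek the anonymous priority policy with the smallest worst-case ratios $\overline A^{\rm ave}/\overline A^{\rm ave*}$ and $\overline A^{\rm p}/\overline A^{\rm p*}$.

### B. Bounds on Peak and Average Age

We first record a version of Lemma 3 of [1] that needs no second moment assumption.

> **Lemma 1.** If $\overline A^{\rm ave}(\pi)<\infty$, then
> $$\max\{\overline A^{\rm p*},\overline A^{\rm p}(\pi)\}\le2\overline A^{\rm ave}(\pi)-W.$$
> In particular, $\overline A^{\rm p*}\le2\overline A^{\rm ave*}-W$.

*Proof:* See Appendix A. ∎

The next lemma reduces the analysis of a priority policy to an inequality for each link.

> **Lemma 2.** Suppose that constants $C_e$ satisfy
> $$\frac{T+1}2+\frac{f_e(T)}T-\frac{F_e(T)}{TM_e^*}\le C_e\tag{2}$$
> for all links $e$ and integers $T\ge1$. Then the priority policy has $\overline A^{\rm ave}\le\sum_ew_eC_e$.

*Proof:* See Appendix B. ∎

To interpret (2), consider a link that is served every $T$ slots. The first term is its average age. The second is the priority that the policy collects from it per slot. The third is what the optimal $\mathcal S$-only policy would collect at the same ages. Over the whole network, a priority policy collects at least as much as the $\mathcal S$-only policy.

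## IV. The Quadratic Policy

The policy $\pi_A$ of [1] is the priority policy with $f_e(a)=a^2+\beta a$. It uses no estimates.

> **Theorem 1.** Let $\beta>-1$ and $\kappa=\frac{(3\beta-1)^2}{96}-\frac{1+\beta}4$. On every network,
> $$\overline A^{\rm ave}(\pi_A)\le3\overline A^{\rm ave*}-\big(\tfrac32-\kappa\big)W,\qquad \overline A^{\rm p}(\pi_A)\le3\overline A^{\rm p*}-(1-2\kappa)W.$$
> In particular, both ratios are at most 3 for $-1<\beta\le4$.

*Proof:* Scale the priority to $f(a)=(a^2+\beta a)/2$, so that $F(T)/T=(T+1)(2T+1+3\beta)/12$. With $y=T+3(1+\beta)/4$ and $M=M_e^*\ge1$, the left side of (2) equals
$$\frac{3M}2-\frac{(y-3M)^2}{6M}+\frac{(3\beta-1)^2}{96M}-\frac{1+\beta}4\le\frac{3M}2+\kappa.$$
Lemma 2 gives $\overline A^{\rm ave}(\pi_A)\le\frac32\overline A^{\rm p*}+\kappa W$, and Lemma 1 gives both bounds. Finally, $\kappa$ is convex in $\beta$ and is below $1/2$ at $\beta=-1$ and at $\beta=4$. ∎

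## V. A Policy That Uses Rate Estimates

We first define the ratio $\rho(R)$. For $2\le\rho<3$, let
$$Q(z)=(z-\rho)^2+\rho(3-\rho),\qquad P(z)=2\rho-Q(z)=2\rho z-z^2-\rho.$$
Let $z_0$ and $z_1$ be the positive solutions of
$$z_0^2-2z_0+(\rho-2)\big(\exp(z_0)-1-2z_0\big)=0,\qquad z_1^2-2(\rho-1)z_1=\rho-2.\tag{3}$$
Define $\rho(R)$ as the value of $\rho$ for which
$$\ln R=\int_{z_0}^{z_1}\frac{P(z)}{zQ(z)}\,dz.\tag{4}$$

Now fix $R$, and put $\rho=\rho(R)$ and $\delta=\rho/2-1$. Define $\mu:[0,\infty)\to[1,R]$ by $\mu(x)=1$ for $x\le z_0$ and $\mu(x)=R$ for $x\ge Rz_1$. In between, define it parametrically by
$$x=z\,u(z),\qquad\mu(x)=u(z),\qquad u(z)=\exp\int_{z_0}^z\frac{P(s)}{sQ(s)}\,ds,\qquad z_0\le z\le z_1.$$
The new priority function is
$$\varphi(x)=\begin{cases}x+\delta(\exp(x)-1),&0\le x\le z_0,\\ \rho x\mu(x)-x^2/2,&z_0\le x\le Rz_1,\\ Rx-\delta R^2,&x\ge Rz_1.\end{cases}$$
Let $\Phi(x)=\int_0^x\varphi(s)\,ds$.

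> **Lemma 3.** Equation (4) defines a continuous increasing bijection $\rho:[1,\infty)\to[2,3)$, and $\rho(R)<R+1$ for $R>1$. The function $\mu$ is continuous, nondecreasing, and piecewise smooth. The function $\varphi$ is continuous and strictly increasing. For all $x>0$,
> $$\varphi(x)+\frac{x^2}2=\frac{\Phi(x)}{\mu(x)}+\frac{\rho x\mu(x)}2=\min_{1\le y\le R}\Big\{\frac{\Phi(x)}y+\frac{\rho xy}2\Big\}.\tag{5}$$

*Proof:* See Appendix C. ∎

> **Policy $\pi_R$.** Given $R$-accurate estimates, use the priority functions $f_e(a)=b_e^2\,\varphi(a/b_e)$.

For $R=1$ this is the linear priority $M_e^*a$.

> **Theorem 2.** On every network with $R$-accurate estimates, $1\le R<\infty$,
> $$\overline A^{\rm ave}(\pi_R)\le\rho(R)\,\overline A^{\rm ave*}-\frac{\rho(R)-1}2W,\qquad\overline A^{\rm p}(\pi_R)\le\rho(R)\,\overline A^{\rm p*}.$$

*Proof:* Put $x=T/b_e$ and $y=M_e^*/b_e\in[1,R]$. Since $\varphi$ is increasing, $F_e(T)\ge b_e^3\Phi(x)$. By (5), the left side of (2) is at most
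$$\frac12+\frac{b_e}x\Big(\frac{x^2}2+\varphi(x)-\frac{\Phi(x)}y\Big)\le\frac{1+\rho M_e^*}2.$$
Lemma 2 gives $2\overline A^{\rm ave}(\pi_R)\le\rho\overline A^{\rm p*}+W$. Now apply Lemma 1. ∎

## VI. Lower Bounds

### A. Row-Column Networks

Take finitely many triples of positive integers $(T_i,M_i,c_i)$. Let $n_i=c_iT_iM_i$ and $L=\max_iT_i$. For an integer $K\ge1$, the network $G_K$ has unit weights and two kinds of links.

- *Block links.* Block $i$ is an array with $T_i$ rows and $M_i$ columns, and each cell holds $Kc_i$ links. These links are always ON.
- *Auxiliary links.* There are $2L$ of these, each ON independently with probability $1/2$.

A *row set* consists of one row from each block and any two auxiliary links. A *column set* consists of one column from each block and any one auxiliary link. The feasible sets are the row sets, the column sets, and their subsets.

Cycling through the columns serves block $i$ every $M_i$ slots. The next lemma shows when a priority policy ends up cycling through the rows instead.

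> **Lemma 4.** There is a constant $B$, depending only on $L$, such that the following hold on $G_K$.
>
> (a) $\overline A^{\rm p*}\le K\sum_in_iM_i+B$ and $\overline A^{\rm ave*}\le\frac K2\sum_in_i(M_i+1)+B$.
>
> (b) If $\sum_ic_iM_i^2(T_i-M_i)>0$, then for all large $K$, every link of block $i$ has optimal period $M_i$.
>
> (c) Suppose a priority policy $\pi$ uses the same function $f$ on all block links, and
> $$\sum_ic_i\big(M_if(T_i)-F(T_i)\big)>0.\tag{6}$$
> Then, for all initial ages and all tie-breaking rules,
> $$\overline A^{\rm p}(\pi)\ge K\sum_in_iT_i,\qquad\overline A^{\rm ave}(\pi)\ge\frac K2\sum_in_i(T_i+1).$$

*Proof:* See Appendix D. ∎

For example, take $f(a)=a^2$ and a single block with $M\ge2$ columns and $T=3M-2$ rows. Then (6) holds, and both ratios approach 3 as $K$ and then $M$ grow.

### B. One Network for All Priority Functions

With many blocks, we can make (6) hold for every $f$ at once.

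> **Theorem 3.** Let $1<R<\infty$ and $\epsilon>0$. There is a network with unit weights, independent channels, and $R$-accurate estimates on which every anonymous priority policy $\pi$ satisfies
> $$\overline A^{\rm ave}(\pi)\ge(\rho(R)-\epsilon)\,\overline A^{\rm ave*},\qquad\overline A^{\rm p}(\pi)\ge(\rho(R)-\epsilon)\,\overline A^{\rm p*},$$
> for all initial ages and all tie-breaking rules. If no estimates are given, the same holds with 3 in place of $\rho(R)$.

*Proof:* Fix an integer $k\ge2$ and let $L=k^2$. Use one block for each $T=1,\dots,L$, with $T$ rows and
$$M_T=\lfloor k\mu(T/k)\rfloor\in[k,Rk]$$
columns. Set
$$r_T=\prod_{s=1}^{T-1}(M_s-1)\prod_{s=T}^LM_s,\qquad c_T=\frac{r_T}{M_T}=r_T-r_{T+1}.$$
The $c_T$ are positive integers, and $n_T=Tr_T$. For every priority function $f$,
$$\sum_Tc_T\big(M_Tf(T)-F(T)\big)=\sum_{a=1}^Lf(a)\Big(r_a-\sum_{T=a}^Lc_T\Big)=r_{L+1}F(L)>0.$$
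Hence (6) holds.

Let $q(x)=\exp\big(-\int_0^xds/\mu(s)\big)$. For $T=\lceil kx\rceil$ and $k\to\infty$, we have $M_T/k\to\mu(x)$ and
$$\frac{r_T}{r_1}=\prod_{s<T}\Big(1-\frac1{M_s}\Big)\to q(x).$$
Also $r_T/r_1\le\exp(-(T-1)/(Rk))$. By dominated convergence, for integers $i,j\ge0$,
$$\frac1{r_1k^{i+j+1}}\sum_TT^iM_T^j\,r_T\to\int_0^\infty x^i\mu^jq\,dx.\tag{7}$$

By (5), $(\Phi q)'=(\rho x\mu-x^2)q/2$. Direct differentiation gives $(x\mu^2q)'=(\mu^2+x(\mu^2)'-x\mu)q$. Both $\Phi q$ and $x\mu^2q$ vanish at $0$ and at $\infty$. Therefore
$$\int_0^\infty x^2q\,dx=\rho\int_0^\infty x\mu q\,dx,\tag{8}$$
$$\int_0^\infty(x\mu-\mu^2)q\,dx=\int_0^\infty x(\mu^2)'q\,dx>0.\tag{9}$$
The last inequality is strict because $\mu$ rises from 1 to $R>1$.

By (7) and (9), the sum $\sum_Tc_TM_T^2(T-M_T)=\sum_Tr_T(TM_T-M_T^2)$ is positive for large $k$. By Lemma 4(b), for large $K$ the estimate $b_e=k$ is then $R$-accurate on every block link. Give each auxiliary link the estimate $b_e=M_e^*$.

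All block links now have the same $(w_e,\gamma_e,b_e)$, so Lemma 4(c) applies to every anonymous priority policy. Together with Lemma 4(a), it gives lower bounds on the peak and average age ratios that do not depend on the policy. As $K\to\infty$, these bounds tend to
$$\frac{\sum_TT^2r_T}{\sum_TTM_Tr_T}\qquad\text{and}\qquad\frac{\sum_TT(T+1)r_T}{\sum_TT(M_T+1)r_T}.$$
By (7) and (8), both tend to $\rho(R)$ as $k\to\infty$.

For the last claim, use the same network with $R$ large, and recall that $\rho(R)\to3$. ∎

Thus the ratios in Theorems 1 and 2 are the best possible among anonymous priority policies, without estimates and for every $R>1$. The network does not depend on the priority function. Tuning a common function to the size or topology of the network therefore does not help.

### C. Linear Priorities

A natural alternative to $\pi_R$ is to insert the estimates into the linear policy. Let $\pi_{\rm lin}$ be the priority policy with $f_e(a)=b_ea$.

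> **Theorem 4.** For every $R\ge1$, over networks with $R$-accurate estimates, the worst-case peak and average age ratios of $\pi_{\rm lin}$ are at least $R+1$.

*Proof:* For an integer $k>R$, use the two blocks
$$(T_1,M_1,c_1)=(k,k,k^3),\qquad(T_2,M_2,c_2)=(k^2,\lfloor Rk\rfloor,k-1).$$
Lemma 4(b) applies because $T_1=M_1$ and $T_2>M_2$. For large $K$ we may therefore take $b_e=k$ on all block links, and exact estimates elsewhere.

For $f(a)=ka$, the left side of (6) equals $k^3(k-1)(M_2-\frac12)>0$. As $k\to\infty$,
$$n_1T_1=n_1M_1=k^6,\qquad n_2T_2\sim Rk^6,\qquad n_2M_2=O(k^5),\qquad n_1+n_2=O(k^5).$$
The claim follows from Lemma 4(a) and (c). ∎

For $R=1$, this shows that the factor 2 of the linear policy is tight. For $R>2$, the linear policy has a worse guarantee than the quadratic policy, which ignores the estimates.

### D. Quadratic Growth Is Necessary

Suppose one priority function $f$ is used on all links. Let $\Gamma(f)$ be the supremum of $\overline A^{\rm ave}/\overline A^{\rm ave*}$ over networks with unit weights. By Theorem 3, $\Gamma(f)\ge3$.

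> **Theorem 5.** $\Gamma(f)$ is finite if and only if $f(a)=\Theta(a^2)$. If $\Gamma(f)=3$, then $f(a)/a^2$ converges to a positive constant.

*Proof:* See Appendix E. ∎

In particular, the priority $a^p$ has an unbounded ratio for every positive $p\ne2$.

## VII. Numerical Values

With $\sigma=\sqrt{\rho(3-\rho)}$, differentiation shows that (4) can be written as
$$\ln R=\Big[\frac{2\rho}{3\sigma}\arctan\frac{z-\rho}\sigma-\frac13\ln\big(zQ(z)\big)\Big]_{z_0}^{z_1}.\tag{10}$$
The table lists values from (10), with $R$ rounded.

| Accuracy $R$ | 1 | 1.8 | 4.8 | 43 |
|---|---|---|---|---|
| Ratio of $\pi_R$ | 2 | 2.25 | 2.5 | 2.75 |
| Lower bound for $\pi_{\rm lin}$ | 2 | 2.8 | 5.8 | 44 |

As $\rho\to3$, (10) gives $\ln R\sim2\pi/\sigma$. Hence
$$3-\rho(R)\sim\frac{4\pi^2}{3\ln^2R}\qquad(R\to\infty).$$
The value of an estimate thus decays slowly with its error.

## VIII. Conclusion

We determined what rate information is worth to anonymous priority policies, under general interference and observed i.i.d. channels. Without estimates, the best worst-case ratio is 3, and the quadratic policy of [1] attains it. With $R$-accurate estimates, $R>1$, it is $\rho(R)$, and $\pi_R$ attains it.

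The lower bounds use large networks with general activation sets, and they concern long-run age. They do not cover policies with additional memory, such as the virtual-queue policy of [1]. We have not determined the best ratios for special interference models, such as broadcast networks.

## References

[1] R. Talak, S. Karaman, and E. Modiano, "Optimizing age of information in wireless networks with perfect channel state information," *Proc. WiOpt*, 2018. arXiv:1803.06471.

[2] I. Kadota, A. Sinha, and E. Modiano, "Optimizing age of information in wireless networks with throughput constraints," *Proc. INFOCOM*, 2018.

[3] R. Talak, I. Kadota, S. Karaman, and E. Modiano, "Scheduling policies for age minimization in wireless networks with unknown channel state," arXiv:1805.06752, 2018.

[4] R. Talak, S. Karaman, and E. Modiano, "Optimizing information freshness in wireless networks under general interference constraints," *Proc. MobiHoc*, 2018.

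[5] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," *Proc. MobiHoc*, 2019.

[6] S. Mitrolaris, S. Banerjee, and S. Ulukus, "Age-based scheduling for a memory-constrained quantum switch," arXiv:2601.11698, 2026.

[7] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, 2002.

[8] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, 2015.

[9] D. Paccagnan, R. Chandan, and J. R. Marden, "Utility design for distributed resource allocation, Part I: Characterizing and optimizing the exact price of anarchy," arXiv:1807.01333, 2018.

[10] D. Paccagnan, R. Chandan, B. L. Ferguson, and J. R. Marden, "Optimal taxes in atomic congestion games," arXiv:1911.09806, 2019.

## Appendix

### A. Proof of Lemma 1

Suppose link $e$ has $j$ deliveries in the first $t$ slots. They cut these slots into at most $j+1$ runs. In a run of length $x$, the ages sum to at least $x(x+1)/2$. By the Cauchy–Schwarz inequality,
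$$\sum_{\tau<t}A_e(\tau)\ge\frac{t^2}{2(j+1)}+\frac t2.$$
Let $d_e(t)$ be the expected number of deliveries. Jensen's inequality gives
$$\frac t{d_e(t)+1}\le\frac2t\,\mathbb E\Big[\sum_{\tau<t}A_e(\tau)\Big]-1.$$
The right side is bounded, so $d_e(t)\to\infty$, and
$$\limsup_{t\to\infty}\sum_e\frac{w_et}{d_e(t)}\le2\overline A^{\rm ave}(\pi)-W.$$

The left side is at least $\overline A^{\rm p*}$ by (1), since $\mathbf d(t)/t\in\Lambda$. It is at least $\overline A^{\rm p}(\pi)$ because
$$\sum_{\tau<t}D_e(\tau)A_e(\tau)=t+A_e(0)-A_e(t)\le t+A_e(0).\qquad∎$$

### B. Proof of Lemma 2

Define $V_e(1)=0$ and
$$V_e(a+1)=V_e(a)+C_e-a+f_e(a)/M_e^*.$$
Summing this recursion and using (2) with $T=a$, we get
$$V_e(a+1)=aC_e-\frac{a(a+1)}2+\frac{F_e(a)}{M_e^*}\ge f_e(a).$$
In particular, $V_e\ge0$. Writing $a=A_e(t)$,
$$V_e(A_e(t+1))=(1-D_e(t))V_e(a+1)\le V_e(a)+C_e-a+\Big(\frac1{M_e^*}-D_e(t)\Big)f_e(a).\tag{11}$$

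In every channel state, the priority policy maximizes $\sum_ew_eD_e(t)f_e(A_e(t))$. Since $\mathbf S(t)$ is independent of $\mathbf A(t)$, comparison with the optimal $\mathcal S$-only policy gives
$$\mathbb E\Big[\sum_ew_e\Big(\frac1{M_e^*}-D_e(t)\Big)f_e(A_e(t))\,\Big|\,\mathbf A(t)\Big]\le0.$$

Multiply (11) by $w_e$, take expectations, and sum over links and slots. As $V_e\ge0$,
$$\sum_{\tau<t}\sum_ew_e\mathbb E[A_e(\tau)]\le t\sum_ew_eC_e+\sum_ew_eV_e(A_e(0)).$$
Divide by $t$ and let $t\to\infty$. ∎

### C. Proof of Lemma 3

*The roots.* After division by $z$, the first equation in (3) reads
$$z-2+(\rho-2)\Big[\frac{\exp(z)-1}z-2\Big]=0.$$
The left side is strictly increasing in $z$, negative at 1, and nonnegative at 2. So $z_0$ is unique and lies in $(1,2]$. The bracket is positive at the root, so $z_0$ decreases with $\rho$.

The second root is $z_1=\rho-1+\sqrt{\rho^2-\rho-1}\ge2\rho-2$, and it increases with $\rho$. Both roots are continuous in $\rho$ and equal 2 at $\rho=2$.

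*The function $\rho(R)$.* We have $Q>0$. The function $P$ is concave, with $P(1)=\rho-1>0$ and $P(z_1)=2(z_1-\rho+1)>0$. So the integrand in (4) is positive. It also increases with $\rho$, because $P/Q=2\rho/Q-1$ and $Q/\rho=z^2/\rho-2z+3$.

The integral is therefore continuous and strictly increasing in $\rho$, and it vanishes at $\rho=2$. As $\rho\to3$ we have $z_0\le2$ and $z_1\to2+\sqrt5>3$, so the integral diverges by (10). This proves that $\rho(R)$ is a bijection as claimed.

If $\rho>2$, then on $[2,2\rho-2]$ we have $Q\le4-\rho<\rho$, and so $P/Q>1$. Hence $\ln R>\ln(\rho-1)$, that is, $\rho<R+1$.

*The first equality in (5).* The function $u$ increases from 1 to $R$. So $\mu$ is well defined and has the stated properties. Consider
$$\Psi(x)=\begin{cases}x^2/2+\delta(\exp(x)-1-x),&0\le x\le z_0,\\ \rho x\mu(x)^2/2,&z_0\le x\le Rz_1,\\ Rx^2/2-\delta R^2(x+R),&x\ge Rz_1.\end{cases}$$
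The two equations in (3) say exactly that $\Psi$ is continuous at $z_0$ and at $Rz_1$.

On the outer pieces, $\Psi'=\varphi$ by inspection. On the middle piece, $x=zu$ and $\Psi=\rho zu^3/2$, so
$$\frac{dx}{dz}=\frac{2\rho u}Q,\qquad\frac{d\Psi}{dz}=\frac{\rho u^3(Q+3P)}{2Q}.$$
Since $Q+3P=4\rho z-2z^2$, we get $\Psi'=u^2(\rho z-z^2/2)=\varphi$. Hence $\Psi=\Phi$.

Substitution now verifies the first equality in (5) on each piece. That equality also shows that $\varphi$ is continuous.

*Monotonicity of $\varphi$.* This is clear on the outer pieces. On the middle piece, $\mu'=P/(2\rho z)$, and so
$$\varphi'=\rho\mu+\rho x\mu'-x=\frac\mu2\big(\rho+2(\rho-1)z-z^2\big)\ge\mu>0.$$
Here we used $z^2-2(\rho-1)z\le\rho-2$ for $0\le z\le z_1$.

*The second equality in (5).* The expression being minimized is convex in $y>0$, with unconstrained minimizer $\sqrt{2\Phi(x)/(\rho x)}$. This minimizer increases with $x$, because $\varphi$ does. It equals $\mu(x)$ on $[z_0,Rz_1]$. Its projection onto $[1,R]$ is therefore $\mu(x)$ for every $x>0$. ∎

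### D. Proof of Lemma 4

*Proof of (a).* Consider the $\mathcal S$-only policy that activates a uniformly random column in each block, together with a uniformly random ON auxiliary link if there is one. Its rate $\alpha_e^\circ$ is $1/M_i$ on block $i$, and
$$\eta=\frac{1-2^{-2L}}{2L}$$
on each auxiliary link. By (1), the peak age bound holds with $B=2L/\eta$.

Now take the columns in cyclic order instead. The links of block $i$ have average age $(M_i+1)/2$, and each auxiliary link has average age $1/\eta$. This gives the second bound.

*Proof of (b).* Give link $e$ the price $\lambda_e=(\alpha_e^\circ)^{-2}$. The block links of a column set have total price $K\sum_ic_iT_iM_i^2$. Those of a row set have total price $K\sum_ic_iM_i^3$. For large $K$, the difference exceeds the price $\eta^{-2}$ of a second auxiliary link.

The $\mathcal S$-only policy above then maximizes $\sum_e\lambda_eD_e$ in every channel state. Hence
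$$\sum_e\lambda_e(\alpha_e-\alpha_e^\circ)\le0\qquad\text{for all }\boldsymbol\alpha\in\Lambda.$$
This is the first-order optimality condition for the convex problem (1), so $\boldsymbol\alpha^*=\boldsymbol\alpha^\circ$.

*Proof of (c).* Priorities are positive, so the activated set has the same ON links as any feasible set containing it. We may therefore assume that it is a row set or a column set.

The *block weight* of a set is the sum of $f(A_e(t))$ over its block links. Call block $i$ *ordered* if its rows can be numbered so that every link in row $j$ has age $j$, for $j=1,\dots,T_i$. Serving the oldest row of an ordered block leaves it ordered. The proof has three parts.

**Part A: The ages of block links are uniformly bounded.** Let $N$ be the number of block links, and let $a_{\max}(t)$ be their largest age. Replacing the block links of the activated set by any choice of one row per block gives a feasible set. So the activated set has block weight at least $f(a_{\max}(t))$.

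If $f(a_{\max}(t))>Nf(N)$, it follows that a block link of age greater than $N$ is served in slot $t$. A given link can be served at such an age at most once in $N+1$ consecutive slots. Hence any $N+1$ consecutive slots include one with $f(a_{\max}(t))\le Nf(N)$.

Since $f$ is unbounded and ages grow by at most one per slot, $a_{\max}(t)$ is bounded by a deterministic constant. So all block weights are at most some constant $H$ at all times.

**Part B: All blocks become ordered.** Choose $\ell$ such that $f_e(\ell)>H$ for every auxiliary link $e$. Split the auxiliary links into $L$ pairs. Consider the following event in a window of $\ell+L$ slots. All auxiliary links are OFF for the first $\ell$ slots, and in the $j$th of the remaining $L$ slots exactly the $j$th pair is ON.

In each of these last $L$ slots, both ON auxiliary links have priority above $H$. A row set containing both outweighs every column set. The policy therefore serves a heaviest row of each block in all $L$ slots.

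In the $j$th of these slots, the rows served in the previous $j-1$ slots have all ages at most $j-1$. The other rows have all ages at least $j$. The rows of a block have equal size, so block $i$ is served in $T_i$ distinct rows during the first $T_i$ slots. It is then ordered, and it stays ordered until the window ends.

The event has positive probability and is independent across disjoint windows. So all blocks are simultaneously ordered at some time with finite mean.

**Part C: The blocks remain ordered.** Suppose all blocks are ordered. The oldest rows have block weight $K\sum_ic_iM_if(T_i)$, and any other choice of rows has less. Every column set has block weight $K\sum_ic_iF(T_i)$, which is also less, by (6). The auxiliary links of any feasible set can accompany the oldest rows. So the policy serves the oldest rows, whatever the channel state, and all blocks stay ordered.

By Parts A–C, after a transient of finite mean length with bounded ages, each link of block $i$ is served exactly every $T_i$ slots. Its peak age is $T_i$ and its average age is $(T_i+1)/2$. Summing over the $Kn_i$ links of each block proves (c). ∎

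### E. Proof of Theorem 5

*Sufficiency.* Suppose $ca^2\le f(a)\le Ca^2$ with $c>0$. The left side of (2) is at most
$$\frac12+\Big(C+\frac12\Big)T-\frac{cT^2}{3M_e^*}\le\frac12+\frac{3(C+1/2)^2}{4c}M_e^*.$$
Lemmas 1 and 2 then show that $\Gamma(f)$ is finite.

*Necessity.* Suppose $\Gamma=\Gamma(f)<\infty$. For positive integers $T$ and $M$, define the point
$$p(T,M)=\Big(T+1-\Gamma(M+1),\ \frac{f(T)}T-\frac{F(T)}{TM}\Big)\in\mathbb R^2.$$

No finite nonnegative combination of these points has both coordinates positive. Otherwise, after perturbing and scaling, its coefficients could be taken of the form $n_i=c_iT_iM_i$ with positive integers $c_i$. The second coordinate would then give (6). By Lemma 4(a) and (c), the first would give a ratio above $\Gamma$ for large $K$.

By the separating hyperplane theorem, there are $\theta_1,\theta_2\ge0$, not both zero, with $\theta_1p_1+\theta_2p_2\le0$ at every point. Since $p_1(T,1)>0$ for large $T$, we have $\theta_2>0$. Since $p_2(1,2)>0$, we have $\theta_1>0$. After rescaling $f$, we may thus assume that $p_1+2p_2\le0$, that is,
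$$T+1+\frac{2f(T)}T\le\frac{2F(T)}{TM}+\Gamma(M+1)\qquad\text{for all }T,M.$$

Take $M=\big\lceil\sqrt{2F(T)/(\Gamma T)}\big\rceil$ and write $g(T)=F(T)/T^3$. This gives
$$\frac{f(T)}{T^2}\le\sqrt{2\Gamma g(T)}-\frac12+\frac\Gamma T.\tag{12}$$
Since $g(T)\le f(T)/T^2$, the number $y=\sqrt{f(T)}/T$ satisfies
$$y^2+\frac12-\frac\Gamma T\le\sqrt{2\Gamma}\,y.$$
So $y$ is bounded away from zero and infinity for large $T$, and $f(a)=\Theta(a^2)$.

*The case $\Gamma=3$.* Both $f(T)/T^2$ and $g(T)$ are bounded. Using $F(T-1)=F(T)-f(T)$ and then (12),
$$g(T)-g(T-1)=\frac1T\Big(\frac{f(T)}{T^2}-3g(T)\Big)+O(T^{-2})\le-\frac{\big(\sqrt{6g(T)}-1\big)^2}{2T}+O(T^{-2}).$$
As $g\ge0$, it follows that $g$ converges and that $\sum_T(\sqrt{6g(T)}-1)^2/T<\infty$. The limit of $g$ must therefore be $1/6$.

Finally, since $f$ is increasing, for $h=\lfloor\epsilon T\rfloor\ge1$ with $0<\epsilon<1$,
$$\frac{F(T)-F(T-h)}h\le f(T)\le\frac{F(T+h)-F(T)}h.$$
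Letting $T\to\infty$ and then $\epsilon\to0$ gives $f(T)/T^2\to1/2$ for the rescaled $f$. ∎
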